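# Enforcing the facet inequalities of the $(s,t)$-$p$-path polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan's partial description of the $(s,t)$-$p$-path polytope consists of several exponentially large classes of inequalities. We ask what it costs to enforce all of them at once. Optimizing over the description is NP-hard, already for $p=9$. Nevertheless, for every $p$ one can optimize in polynomial time over a relaxation that satisfies the whole description. We determine, up to a constant factor in the exponent, the size of the smallest linear program with this property. On $n+1$ nodes it is $(2^pn)^{\Theta(1)}$ for $p\le n/2$ and $\binom np^{\Theta(1)}$ for $p\ge n/2$. The generalized max-cut inequalities alone are responsible for this, as all other classes are implied by one formulation of polynomial size. We close with consequences for the undirected path polytope and the $p$-cycle polytope.

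## 1 Introduction

Let $s$ and $t$ be two nodes of a complete digraph on $n+1$ nodes. The $(s,t)$-$p$-path polytope $P^p$ is spanned by the incidence vectors of the simple directed $(s,t)$-paths with exactly $p$ arcs. Linear optimization over $P^p$ includes the asymmetric traveling salesman problem, so in practice one works with a partial description. Stephan [20] gave one. Besides the trivial inequalities, it comprises one-sided min-cut, min-cut, generalized max-cut, jump and cardinality-path inequalities. We write $Q$ for the polytope that they define.

These classes have several origins. The cut inequalities go back to the work of Hartmann and Özlük [14] on the $p$-cycle polytope, the jump inequalities to Dahl and Gouveia [7], and the cardinality-path inequalities to Bauer, Linderoth and Savelsbergh [3]. Kaibel and Stephan [17] gave integer programming models for cardinality constrained paths and cycles whose inequalities can be separated in polynomial time. Grötschel and Stephan [13] derived jump inequalities from a dynamic programming formulation. For the remaining classes, separation asks for a cut with a small shore, a maximum cut, or a long path, and no efficient method is to be expected.

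This leads to the question of the present paper: *can one efficiently compute a bound that is at least as good as the bound given by $Q$, and can a small linear program do it?* Hardness of separation does not settle this, because we may use any polytope $K$ with $P^p\subseteq K\subseteq Q$. The theta body, which enforces all clique inequalities of the stable set polytope, is the classical example of such a shortcut [12]. We are not aware of earlier work on this question for $Q$.

The answer has three parts. Optimization over $Q$ itself is NP-hard (Theorem 4.5). There is a polytope between $P^p$ and $Q$ over which one can optimize and separate in polynomial time (Theorem 3.5). A linear program of polynomial size achieves the same only when $p=O(\log n)$ or $n-p=O(1)$ (Corollary 4.3). Table 1 shows the cost of each class. There $R$ is the third part of the partition that defines a generalized max-cut inequality.

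**Table 1.** Size of a relaxation of $P^p$ that implies a whole class. The last two rows are optimal.

| Class | Size | Reference |
|---|---|---|
| one-sided min-cut | $O(n^3)$ | standard |
| jump | $O(pn^2)$ | cf. [13] |
| min-cut | $n^{O(1)}$ | Theorem 3.1 |
| cardinality-path | $n^{O(1)}$ | Theorem 3.3 |
| generalized max-cut, $\lvert R\rvert\le r\le p\le n/2$ | $\big(n\binom{p+r}{r}\big)^{\Theta(1)}$ | Theorems 3.7, 4.2 |
| generalized max-cut, all $R$, $p\ge n/2$ | $\binom np^{\Theta(1)}$ | Theorems 3.7, 4.2 |

We use ideas from three lines of work. Fiorini, Huynh and Weltge [10] strengthen a relaxation by feeding its faces into a Boolean formula; see also [4]. Jia, Svensson and Yuan [15] introduced label constraints for bipartite perfect matchings with an odd number of red edges, and proved that they require linear programs of exponential size. Nägele, Nöbel and Zenklusen [18] showed that these constraints are hard to separate. The generalized max-cut inequalities turn out to be special label constraints. The lower bound of [15] concerns the full family and gives no dependence on $|R|$ or $n-p$. To obtain that dependence we adapt the method developed for the matching polytope by Rothvoss [19], Braun and Pokutta [6] and Sinha [21].

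Section 2 states the inequalities and collects our tools. Section 3 constructs the relaxations class by class, and Section 4 proves the lower bounds. Section 5 treats related polytopes.

## 2 Basic results

Let $V=\{0,\dots,n\}$, $s=0$ and $t=n$, and assume throughout that $4\le p\le n-1$. The nodes in $V^\circ=\{1,\dots,n-1\}$ are *internal*. The arc set $A$ consists of the arcs $(0,i)$, $(i,n)$ and $(i,j)$ for distinct $i,j\in V^\circ$. We write $(S:T)$ for the set of arcs from $S$ to $T$, and $x(F)=\sum_{a\in F}x_a$. For $i\in V^\circ$ put $d_i=x(\delta^+(i))$. By a *$p$-path* we mean a simple $(0,n)$-path with $p$ arcs. It visits $p-1$ internal nodes and skips $n-p$.

Let $L$ be the polytope defined by

$$x\ge0,\qquad x(\delta^+(0))=x(\delta^-(n))=1,\qquad x(\delta^-(i))=d_i\le1\quad(i\in V^\circ), \tag{1}$$

$$x(A)=p. \tag{2}$$

The *one-sided min-cut* and *min-cut inequalities* are, for $\{0,n\}\subseteq S\subset V$,

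$$x((S:V\setminus S))\ge d_l\qquad(l\in V\setminus S), \tag{3}$$

$$x((S:V\setminus S))\ge 1\qquad(|S|\le p). \tag{4}$$

For a partition $\langle S_0,\dots,S_{p+1}\rangle$ of $V$ with $S_0=\{0\}$ and $S_{p+1}=\{n\}$, the *jump inequality* is

$$\sum_{j\ge i+2}x((S_i:S_j))-x((S_{p-1}\cup S_p:S_1\cup S_2))\ge1. \tag{5}$$

For distinct internal nodes $v_1,\dots,v_p$, the *cardinality-path inequality* is

$$\sum_{i=1}^{p-1}\big(x_{v_iv_{i+1}}+x_{v_{i+1}v_i}\big)\le\sum_{i=2}^{p-1}d_{v_i}. \tag{6}$$

Finally, let $\langle R,S,T\rangle$ be a partition of $V$ with $R\subseteq V^\circ$, and put $\varepsilon=|S\cap\{0\}|-|S\cap\{n\}|$. The *generalized max-cut inequality* is

$$x((S:T))+\sum_{i\in R}d_i\le\Big\lfloor\frac{p+|R|+\varepsilon}{2}\Big\rfloor. \tag{7}$$

This covers the four variants in Theorems 3.5–3.8 of [20]. That paper has one more inequality, which exists only for $p=4$ and has $O(n^3)$ images under relabeling. We leave it out, since polynomially many valid inequalities can be added to each of our relaxations.

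Let $Q$ be the set of points of $L$ that satisfy (3)–(7). Let $Q_r$ be defined in the same way, with (7) required only for $|R|\le r$.

It is convenient to write (7) as a parity condition. Give each node an *entry sign* $\alpha$ and an *exit sign* $\beta$ by

$$(\alpha,\beta)=(1,1)\ \text{on }R,\qquad(\alpha,\beta)=(1,-1)\ \text{on }S,\qquad(\alpha,\beta)=(-1,1)\ \text{on }T.$$

Put

$$B=\{(i,j)\in A:\beta(i)\ne\alpha(j)\}=(S:S\cup R)\cup(T\cup R:T),\qquad \Phi(x)=x(B)+\sum_{i\in R}(1-d_i).$$

We call the partition *odd* if $p+|R|+\varepsilon$ is odd.

**Lemma 2.1.** *Every solution $x$ of (1) satisfies*

$$\Phi(x)=x(A)+|R|+\varepsilon-2\Big(x((S:T))+\sum_{i\in R}d_i\Big). \tag{8}$$

*Hence (7) holds on $L$ if the partition is not odd. If it is odd, the slack of (7) at $x\in L$ is $(\Phi(x)-1)/2$.*

*Proof.* We have $x((S:V))=x((S:T))+x((S:S\cup R))$. By flow conservation,
$$x((T:V))=x((V:T))-\varepsilon=x((S:T))+x((T\cup R:T))-\varepsilon .$$
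Substituting both into $x(A)=x((S:V))+x((T:V))+\sum_{i\in R}d_i$ gives (8). The other claims follow from (2) and $\Phi\ge0$. ∎

On $L$ we have $\sum_{i\in V^\circ}d_i=p-1$, so $\Phi\ge1$ whenever $|R|\ge p$. Thus $Q=Q_p$.

A *formulation* of a polytope $K\subseteq\mathbb R^A$ is a linear system, possibly with additional variables, whose solution set projects onto $K$. Its *size* is its number of inequalities. It is *compact* if it can be written down in time polynomial in $n$. For $0\le r\le p$ we define

$$\xi_r(n,p)=\text{the least size of a formulation of a polytope }K\text{ with }P^p\subseteq K\subseteq Q_r .$$

We use three standard facts.

* **(F1)** From formulations of nonempty polytopes $K_1,\dots,K_N$ one obtains formulations of $\bigcap K_j$ and of $\operatorname{conv}\bigcup K_j$ whose size is at most $N$ plus the sum of the given sizes [2]. Empty polytopes can be detected by linear programming and discarded from a union.
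* **(F2)** Let $K\supseteq P^p$ have a formulation of size $N$. Consider the matrix of slacks of any family of inequalities valid for $K$ at the vertices of $P^p$. This matrix is a sum of at most $N+1$ nonnegative matrices of rank one [22, 5].
* **(F3)** For rational polytopes defined by inequalities of polynomial encoding length, linear optimization and separation are polynomial-time equivalent [12].

The next lemma is the construction of [10], applied to a threshold function.

**Lemma 2.2 (cf. Fiorini, Huynh and Weltge [10]).** *Let $F_j$, $j\in V^\circ$, be polytopes with compact formulations, and let $1\le h\le n-1$. There is a polytope $F$ with a compact formulation such that*

*(i) $F$ contains every point that lies in at least $h$ of the $F_j$;*

*(ii) $F\subseteq\operatorname{conv}\bigcup_{j\in J}F_j$ for every $J\subseteq V^\circ$ with $|J|\ge n-h$.*

*Proof.* Sorting networks of logarithmic depth [1] yield, in polynomial time, a formula of AND and OR gates that is true exactly when at least $h$ of its $n-1$ variables are true. Replace variable $j$ by $F_j$, each AND by an intersection, and each OR by the convex hull of a union. Let $F$ be the polytope at the root. By (F1) it has a compact formulation.

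For (i), given a point $x$, set variable $j$ true if $x\in F_j$. By induction, $x$ lies in the polytope of every true gate.

For (ii), set exactly the variables in $J$ false. At most $h-1$ variables are true, so the root is false. A false AND gate has a false child, and a false OR gate has only false children. By induction, the polytope of every false gate lies in the convex set $\operatorname{conv}\bigcup_{j\in J}F_j$. ∎

## 3 Relaxations and implied inequalities

### 3.1 Cut inequalities

Let $L'$ be the set of points of $L$ that satisfy (3). It has the usual flow formulation of size $O(n^3)$: for each $l\in V^\circ$, require a $(0,l)$-flow of value $d_l$ under the capacities $x$. This is equivalent to (3) by the max-flow min-cut theorem, because adding $n$ to $S$ does not increase $x((S:V\setminus S))$.

**Theorem 3.1.** *There is a polytope $K_{\rm cut}\supseteq P^p$ with a compact formulation that satisfies all inequalities (3) and (4).*

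*Proof.* Apply Lemma 2.2 to $F_j=\{x\in L':d_j=1\}$ with $h=p-1$, and call the result $K_{\rm cut}$. By (i) it contains every $p$-path, and by (ii) it lies in $L'$.

Let $0,n\in S$ and $|S|\le p$. The set $J=V\setminus S$ has at least $n+1-p=n-h$ elements. For $j\in J$, inequality (3) with $l=j$ shows that (4) holds on $F_j$. By (ii), it holds on $K_{\rm cut}$. ∎

### 3.2 Jump inequalities

Let $K_{\rm walk}$ be the convex hull of the arc multiplicity vectors of all $(0,n)$-walks with $p$ arcs. It is the projection of the unit flows in the acyclic network on $V\times\{0,\dots,p\}$, so it has a compact formulation of size $O(pn^2)$. The following is essentially known, and we include the short proof.

**Theorem 3.2 (cf. [7, 13]).** *All jump inequalities hold on $K_{\rm walk}$.*

*Proof.* Call an arc a *jump* if its coefficient in (5) is $1$, and a *return* if it is $-1$. Let a walk with $p$ arcs make $\ell$ returns. Deleting them leaves $\ell+1$ pieces. It suffices to show that every piece contains a jump.

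An arc that is not a jump raises the index of the current class by at most one. If $\ell=0$, a walk without jumps therefore needs $p+1$ arcs. If $\ell\ge1$, a first or last piece without jumps has at least $p-1$ arcs, and the walk has at least two further arcs. Any other piece without jumps has at least $p-3$ arcs, and the walk has at least four further arcs. In each case the walk is too long. ∎

### 3.3 Cardinality-path inequalities

**Theorem 3.3.** *There is a polytope $K_{\rm card}\supseteq P^p$ with a compact formulation that satisfies all inequalities (6).*

*Proof.* Apply Lemma 2.2 to $F_j=\{x\in L':d_j=0\}$ with $h=n-p$. The resulting polytope contains every $p$-path. The set $J=\{v_1,\dots,v_p\}$ has $n-h$ elements, so it remains to prove (6) on each $F_{v_j}$.

For internal nodes $u\ne v$, inequality (3) with $V\setminus S=\{u,v\}$ gives
$$x_{uv}+x_{vu}\le\min\{d_u,d_v\}. \tag{9}$$
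Bound the $i$-th term on the left of (6) by $d_{v_{i+1}}$ if $i<j$, and by $d_{v_i}$ if $i\ge j$. The total is
$$\sum_{i=2}^{j}d_{v_i}+\sum_{i=j}^{p-1}d_{v_i}.$$
Since $d_{v_j}=0$, this equals the right-hand side of (6). ∎

**Corollary 3.4.** *The polytope $K_0=K_{\rm cut}\cap K_{\rm walk}\cap K_{\rm card}$ has a compact formulation, lies between $P^p$ and $L$, and satisfies (3)–(6).* ∎

### 3.4 Generalized max-cut inequalities

The integer solutions of (1) are the node-disjoint unions of one $(0,n)$-path and some directed cycles. Let $K_{\rm par}$ be the convex hull of those whose number of arcs is congruent to $p$ modulo $2$.

**Theorem 3.5.** *The polytope $K^*=K_0\cap K_{\rm par}$ satisfies $P^p\subseteq K^*\subseteq Q$. Optimization and separation over $K^*$ take polynomial time, with $p$ part of the input.*

*Proof.* Clearly $P^p\subseteq K^*$. Consider an odd partition. By (8), $\Phi$ is a nonnegative odd integer at each vertex of $K_{\rm par}$. Hence $\Phi\ge1$ on $K_{\rm par}$, and $K^*\subseteq Q$ by Lemma 2.1 and Corollary 3.4.

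By (F3) it suffices to optimize over $K_0$ and over $K_{\rm par}$. Indeed, we can then separate over both, and hence separate and optimize over their intersection. For $K_0$ we solve a compact linear program.

For $K_{\rm par}$, form a bipartite graph with nodes $0^+,\dots,(n-1)^+$ and $1^-,\dots,n^-$. It has an edge $i^+j^-$ for each arc $(i,j)$, and a *red* edge $i^+i^-$ of cost zero for each $i\in V^\circ$. Integer solutions of (1) with $\ell$ arcs correspond to perfect matchings with $n-\ell$ red edges. So we need a cheapest perfect matching whose number of red edges has a prescribed parity.

We recall the known algorithm (see [15]). Compute a cheapest perfect matching $M$, together with nonnegative reduced costs that vanish on $M$. If $M$ has the right parity, stop. Otherwise, every matching of the right parity differs from $M$ by alternating cycles, one of which has an odd number of red edges. The other cycles can be dropped without increasing the cost.

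Orient the edges of $M$ in one direction and all other edges in the opposite direction. Alternating cycles become directed cycles. A cheapest closed walk with an odd number of red edges is found by shortest path computations on two copies of this digraph. That walk contains a directed cycle with an odd number of red edges and no larger cost. Switching $M$ along this cycle gives an optimal solution. ∎

We now turn to formulations. A *signing* of $x\in L$ is a pair $(w,\sigma)\in\mathbb R^A\times\mathbb R^{V^\circ}$ with

$$|w_a|\le x_a\quad(a\in A),\qquad w(\delta^+(0))=1,\qquad w(\delta^-(n))=(-1)^{p-1},$$

$$w(\delta^-(i))+w(\delta^+(i))=0,\qquad|\sigma_i-w(\delta^-(i))|\le1-d_i\qquad(i\in V^\circ).$$

This is a linear system of size $O(n^2)$ in $(x,w,\sigma)$. A $p$-path has a signing in which $w$ takes the values $1,-1,1,\dots$ along the path. The value $\sigma_i$ is then the sign of the entering arc if $i$ is visited, and it can be chosen freely in $[-1,1]$ if $i$ is skipped.

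**Lemma 3.6.** *If $x\in L$ has a signing with $\sigma_i\in\{-1,1\}$ for all $i\in R$, then $x$ satisfies (7) for every partition $\langle R,S,T\rangle$.*

*Proof.* We may assume that the partition is odd. Collecting terms by nodes gives

$$\frac12\sum_{(i,j)\in A}w_{ij}\big(\alpha(j)-\beta(i)\big)=\sum_{i\in R}w(\delta^-(i))+\gamma,\qquad\gamma=\frac{(-1)^{p-1}\alpha(n)-\beta(0)}2 .$$

The left-hand side has absolute value at most $x(B)$. Therefore $\Phi(x)\ge\big|\sum_{i\in R}\sigma_i+\gamma\big|$. Since $\alpha(n)\beta(0)=(-1)^{\varepsilon+1}$, the integer $\gamma$ has the parity of $p+\varepsilon$. Thus $\sum_{i\in R}\sigma_i+\gamma$ is an odd integer, and $\Phi(x)\ge1$. ∎

Two-colorings and perfect hash functions were used in a similar way for matching polytopes in [9] and [16].

**Theorem 3.7.** *There is an absolute constant $c_1$ such that, for $0\le r\le p$,*

$$\xi_r(n,p)\le\Big(n\cdot\min\Big\{\binom{p+r}{r},\binom np\Big\}\Big)^{c_1}.$$

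*Proof.* By Corollary 3.4 we only have to enforce (7).

For $U\subseteq V^\circ$ with $|U|=p-1$, consider the face of $L$ on which $d_i=1$ for $i\in U$ and $d_i=0$ otherwise. It is an assignment polytope, so it has integer vertices and lies in $K_{\rm par}$. The convex hull of these at most $\binom np$ faces contains $P^p$ and satisfies (7). This gives the bound with $\binom np$.

For the other bound we may assume $r\ge1$, since $\xi_0\le\xi_1$. Put $\ell=\lceil2p^2/r\rceil\ge2p$. A random map $h:V^\circ\to\{1,\dots,\ell\}$ is injective on a given set of $p-1$ nodes with probability at least
$$\prod_{j<p}(1-j/\ell)\ge e^{-p^2/\ell}\ge e^{-r/2}.$$
By the union bound, there is a family $\mathcal H$ of at most $\lceil e^{r/2}p\ln n\rceil$ maps that contains an injective map for every such set.

Let $h\in\mathcal H$, let $C$ be an $r$-subset of $\{1,\dots,\ell\}$, and let $\tau\in\{-1,1\}^C$. Denote by $X(h,C,\tau)$ the set of $x\in L$ that have a signing with $\sigma_i=\tau_{h(i)}$ whenever $h(i)\in C$. Define

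$$K=\operatorname{conv}\bigcup_{h\in\mathcal H}\ \bigcap_{C}\ \operatorname{conv}\bigcup_{\tau}X(h,C,\tau).$$

Given a $p$-path, choose $h$ injective on its internal nodes. For each $C$, the visited nodes prescribe at most one sign for each element of $C$, and the skipped nodes accept either sign. So the path lies in some $X(h,C,\tau)$, and $P^p\subseteq K$.

Given $R$ with $|R|\le r$ and any $h$, choose $C\supseteq h(R)$. By Lemma 3.6, inequality (7) holds on $X(h,C,\tau)$ for every $\tau$. Hence it holds on $K$.

By (F1), $K$ has a formulation of size $O\big(n^2\,|\mathcal H|\,2^r\binom\ell r\big)$. The claim follows from $\binom\ell r\le(3ep^2/r^2)^r$ and $\binom{p+r}r\ge\max\{2,p/r\}^r$. ∎

## 4 Lower bounds

### 4.1 The size of formulations

Let $W$ be a set of $2m+3$ nodes. A *matching* is a set of pairwise node-disjoint arcs on $W$. Let $\mathcal M$ be the set of matchings with at most $m$ arcs.

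The counting step in the next proof compares the ways of splitting five nodes into a triple and a pair. It is taken from Sinha [21], who builds on [19, 6]. His theorem concerns odd sets against perfect matchings. Here a row also specifies a directed matching outside the odd set, so we give a complete proof.

We use natural logarithms, and write $\mathrm I$ for mutual information and $\mathrm D$ for relative entropy. For distributions $\mu,\nu$ and an event $\mathcal B$ we need the standard estimates

$$\mathrm D(\mu\|\nu)\ge\sum_\omega\Big(\sqrt{\mu(\omega)}-\sqrt{\nu(\omega)}\Big)^2,\qquad \mathrm D(\mu\|\nu)\ge\mu(\mathcal B)\ln\frac1{\nu(\mathcal B)}-\ln2. \tag{10}$$

The first is the Hellinger bound. The second follows by data processing (see [8]).

**Lemma 4.1.** *Let $1\le q\le m$. Let $f_t,g_t$, $t=1,\dots,N$, be nonnegative functions on $\mathcal M$ such that*

$$\sum_{t=1}^Nf_t(M)g_t(M')=m+1-|M\cup M'|$$

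*whenever $M\cup M'$ is a matching and $|M|\ge m-q$. Then $\ln(N+1)\ge2^{-48}\,q\ln(em/q)$.*

*Proof.* For $|M|<m-q$, reset $f_t(M)=0$ for all $t\ge1$ and put $f_0(M)=1$. For all other $M$ put $f_0(M)=0$, and let $g_0\equiv1$. Suppose that $M\cup M'$ is a matching. Then:

* (a) if it has $m$ arcs, then $\sum_{t\ge0}f_t(M)g_t(M')=1$;
* (b) if it has $m-1$ arcs, then $\sum_{t\ge0}f_t(M)g_t(M')\le2$;
* (c) if it has $m+1$ arcs, then $f_t(M)g_t(M')=0$ for all $t\ge1$.

*A random experiment.* Put $\rho=2^{-41}q/m$. Choose a uniformly random sequence $E=(e_1,\dots,e_m)$ of node-disjoint arcs. Independently choose independent pairs $(a_j,b_j)$, $j=1,\dots,m$. Each pair equals $(1,0)$ with probability $\rho$, and equals $(0,0)$ and $(0,1)$ with probability $(1-\rho)/2$ each. Let
$$M=\{e_j:a_j=0\},\qquad M'=\{e_j:b_j=0\}.$$
By (a) we may now draw an index $t\in\{0,\dots,N\}$ with probability $f_t(M)g_t(M')$.

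Put $\omega_i=(E,a_{<i},b_{>i},t)$. The pair $(a_i,b_i)$ is independent of $E$ and of the other pairs, so
$$\mathrm I(a_i;\omega_i\mid b_i)\le\mathrm I(a_i;\omega_i,b_{<i}\mid b_i)=\mathrm I(a_i;t\mid E,b,a_{<i}).$$
By the chain rule, the right-hand sides sum to $\mathrm I(a;t\mid E,b)\le\ln(N+1)$. In the same way, $\sum_i\mathrm I(b_i;\omega_i\mid a_i)\le\ln(N+1)$. So we can fix an index $i$ such that $\omega=\omega_i$ satisfies

$$\mathrm I(a_i;\omega\mid b_i)+\mathrm I(b_i;\omega\mid a_i)\le\eta:=\frac{2\ln(N+1)}m. \tag{11}$$

Let $\mu_{10},\mu_{00},\mu_{01}$ be the laws of $\omega$ given the three values of $(a_i,b_i)$.

*Five nodes.* Write $\omega=(Y,e_i,t)$, where $Y=((e_j)_{j\ne i},a_{<i},b_{>i})$. Given $Y$, the arc $e_i$ is uniform among the $20$ arcs on the five nodes that the other $e_j$ leave uncovered.

Put $M_0=M\setminus\{e_i\}$ and $M_0'=M'\setminus\{e_i\}$. Given $Y$, the matching $M_0$ is a function of $a_{>i}$ and $M'_0$ is a function of $b_{<i}$. They are therefore independent of each other and of $(e_i,a_i,b_i)$. Their union is always $\{e_j:j\ne i\}$. For fixed $Y$ and $t$, and each of the $20$ arcs $e$, define

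$$F=\mathbb E[f_t(M_0)\mid Y],\qquad F_e=\mathbb E[f_t(M_0\cup\{e\})\mid Y],$$

and define $G$ and $G_e$ likewise from $g_t$ and $M'_0$. At $\omega=(Y,e,t)$ we then have

$$\mu_{10}=\frac{\Pr[Y]}{20}FG_e,\qquad\mu_{00}=\frac{\Pr[Y]}{20}F_eG_e,\qquad\mu_{01}=\frac{\Pr[Y]}{20}F_eG .$$

By (b), $\sum_tFG\le2$ for each $Y$. By (c), $F_eG_{e'}=0$ whenever $t\ge1$ and $e,e'$ are node-disjoint.

Let $\mathcal B$ be the set of all $\omega$ with $\mu_{00}(\omega)=0$ or $\mu_{01}(\omega)<0.9\,\mu_{00}(\omega)$. Fix $Y$ and $t\ge1$. If $(Y,e,t)\notin\mathcal B$, then $F_e>0$ and $0<G_e\le G/0.9$. Any two such arcs $e$ therefore share a node. On five nodes their underlying edges form a star or a triangle, so there are at most four edges and at most eight arcs. It follows that

$$\mu_{10}(\omega\notin\mathcal B,\ t\ge1)\le\frac8{20}\cdot\frac2{0.9}=\frac89 .$$

Given $a_i=1$, the event $t=0$ requires at least $q$ further indices $j$ with $a_j=1$. By Markov's inequality this has probability at most $m\rho/q=2^{-41}$. Hence

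$$\mu_{10}(\mathcal B)\ge\tfrac1{10}. \tag{12}$$

*Conclusion.* Let $\nu=(\mu_{00}+\mu_{01})/2$. At the points of $\mathcal B$ where $\mu_{00}>0$ we have $\nu\le0.95\,\mu_{00}$. By (10) and (11),

$$\eta\ge\frac{1-\rho}2\,\mathrm D(\mu_{00}\|\nu)\ge\frac14\big(1-\sqrt{0.95}\big)^2\mu_{00}(\mathcal B)\ge\frac{\mu_{00}(\mathcal B)}{6400}.$$

Let $\nu'$ be the law of $\omega$ given $b_i=0$. Then $\nu'\le2\rho\,\mu_{10}+\mu_{00}$, so $\nu'(\mathcal B)\le2\rho+6400\eta$.

Suppose that $\eta\le\frac1{40}\rho\ln(1/\rho)$. Since $\rho\le2^{-41}$, we get $\nu'(\mathcal B)\le2\rho+160\rho\ln(1/\rho)\le\sqrt\rho$. Now (10)–(12) give

$$\eta\ge\rho\,\mathrm D(\mu_{10}\|\nu')\ge\rho\Big(\frac1{20}\ln\frac1\rho-\ln2\Big)>\frac1{40}\rho\ln\frac1\rho,$$

a contradiction. Thus $\ln(N+1)=m\eta/2>\frac1{80}m\rho\ln(1/\rho)\ge2^{-48}q\ln(em/q)$. ∎

**Theorem 4.2.** *There is an absolute constant $c_2>0$ such that, for $0\le r\le p$ and $k=\min\{p,n-p\}$,*

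$$\xi_r(n,p)\ge\Big(n\binom{k+r}r\Big)^{c_2}.$$

*The bound holds for every polytope $K\supseteq P^p$ that satisfies the inequalities (7) with $|R|\le r$.*

*Proof.* Let $K$ have a formulation of size $\xi$. Since $\dim P^p=n^2-2n-1$ by [20], we have $\xi\ge n$. If $\min\{k,r\}\le4$, then $\binom{k+r}r\le n^4$ and we are done. Otherwise put

$$m=\Big\lfloor\frac{\max\{k,r\}-3}2\Big\rfloor,\qquad q=\Big\lfloor\frac{\min\{k,r\}-3}2\Big\rfloor .$$

Then $1\le q\le m$ and $2m+3\le p$. Fix $W\subseteq V^\circ$ with $|W|=2m+3$, and let $u_1,\dots,u_{n-2m-4}$ be the other internal nodes.

Each $M\in\mathcal M$ defines a partition as follows.

* $R$ consists of the nodes of $W$ not covered by $M$.
* The tails of the arcs of $M$ lie in $S$, and their heads lie in $T$.
* The node $u_j$ lies in $S$ for odd $j$ and in $T$ for even $j$.
* The node $0$ lies in $T$. The node $n$ lies in $S$ for odd $p$ and in $T$ for even $p$.

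Here $|R|=2(m-|M|)+3$ is odd and $p+\varepsilon$ is even, so the partition is odd.

Each $M'\in\mathcal M$ with $2(m-|M'|)+3\le n-p$ defines a $p$-path. It starts at $0$, passes through the arcs of $M'$ one after another in some fixed order, visits $u_1,\dots,u_{p-1-2|M'|}$, and ends at $n$. The condition on $M'$ says precisely that enough nodes $u_j$ are available.

Suppose that $M\cup M'$ is a matching. Then each arc of $M'$ either goes from $S$ to $T$ or lies within $R$. Such an arc is not in $B$, its tail has entry sign $1$, and its head has exit sign $1$. Also $\beta(0)=1$, and the final part of the path alternates between $S$ and $T$, starting in $S$. So the path has no arc in $B$. Thus $\Phi$ counts the skipped nodes of $R$, and there are $2m+3-2|M\cup M'|$ of them. By Lemma 2.1, the slack of (7) is

$$m+1-|M\cup M'| .$$

If $r\le k$, every $M'$ defines a path, and every $M$ with $|M|\ge m-q$ has $|R|\le r$. If $r>k$, every $M$ has $|R|\le r$, and every $M'$ with $|M'|\ge m-q$ defines a path. By (F2), Lemma 4.1 applies with $N=\xi+1$, in the second case with $M$ and $M'$ interchanged. Hence
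$$\ln(\xi+2)\ge2^{-48}q\ln(em/q).$$

Finally, $\min\{k,r\}/6\le q\le\min\{k,r\}$ and $\max\{k,r\}\le6m$. Therefore $\ln\binom{k+r}r\le6q\ln(12em/q)$. Together with $\xi\ge n$ this proves the theorem. ∎

**Corollary 4.3.** *For $p\le n/2$ and $0\le r\le p$ we have $\xi_r(n,p)=\big(n\binom{p+r}r\big)^{\Theta(1)}$. The least size of a formulation of a polytope between $P^p$ and $Q$ is*

$$(2^pn)^{\Theta(1)}\quad\text{if }p\le n/2,\qquad\qquad\binom np^{\Theta(1)}\quad\text{if }p\ge n/2 .$$

*Proof.* Combine Theorems 3.7 and 4.2, and recall that $Q=Q_p$. ∎

**Remark 4.4.** The lower bound is not caused by redundant members of (7). Replacing $r$ by $\min\{r,p-5\}$ (for $p\ge5$) changes $\binom{k+r}r$ by a factor of at most $n^5$. Every partition used in the proof then has $p\ge|R|+5$, and has more than $(p-|R|)/2$ internal nodes in each of $S$ and $T$. By Theorems 3.6 and 3.8 of [20], all these inequalities define facets of $P^p$.

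For $p>n/2$ and $r<p$, our upper and lower bounds do not always match, and we leave this range open.

### 4.2 Exact optimization

The polytope $K^*$ cannot be replaced by $Q$ in Theorem 3.5 unless $\mathrm P=\mathrm{NP}$. This holds even for a fixed $p$, where $P^p$ has only polynomially many vertices. The point of the proof is to encode a maximum cut problem while satisfying all other classes.

**Theorem 4.5.** *Let $p=9$ and $0\le r\le9$. Deciding whether a rational point belongs to $Q_r$ is coNP-hard. Consequently, linear optimization over $Q_r$ is NP-hard under Turing reductions.*

*Proof.* Let a graph $G$ with $m$ edges and an integer $0\le\kappa<m$ be given. It is NP-complete to decide whether some bipartition leaves at most $\kappa$ edges uncut [11].

Put $\tau=1-(\kappa+\frac12)/m$. Let $H$ be the disjoint union of

* $G$, with edge weights $1/m$;
* a triangle with edge weights $\tau$;
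* a single edge of weight $4-3\tau$;
* a $4$-cycle with edge weights $1$, one of whose nodes is called $z$.

The total weight is $9$. The least uncut weight of $H$ is at most $1-\frac1{2m}$ for a yes-instance, and at least $1+\frac1{2m}$ otherwise.

Let $h$ be the number of nodes of $H$ other than $z$. Replace each of them by $N=360hm$ copies. These copies are the internal nodes, so $n-1=hN$. Define $y\in\mathbb R^A$ as follows. For an edge $uv$ of weight $c$ not incident with $z$, each arc between a copy of $u$ and a copy of $v$, in either direction, gets the value $c/(2N^2)$. For each copy $i$ of a neighbor of $z$, put $y_{0i}=y_{in}=1/(2N)$. All other entries are zero. Then $y\in L$, and $y(\delta^+(i))\ge y_{0i}+y_{in}$ for all $i\in V^\circ$.

Let $\bar x$ be the average of all $9$-paths. It has $\bar x_{0i}=\bar x_{in}=1/(n-1)$ and $\bar x(\delta^+(i))=8/(n-1)$. Put
$$x=(1-\theta)y+\theta\bar x,\qquad\theta=\frac1{20m},\qquad\zeta=\frac2{N^2}.$$
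Then $x\in L$ and $\theta/(n-1)=9\zeta$. For distinct internal nodes $i,j$,

$$x_{ij}=x_{ji}\le\zeta,\qquad x_{0i}=x_{in}\ge9\zeta,\qquad d_i-x_{0i}-x_{in}\ge9\zeta,\qquad d_i\le\tfrac12 .$$

We check the classes in turn.

* The slack of (3) is at least $\sum_{j\notin S,\,j\ne l}(x_{0j}-x_{jl})\ge0$.
* The slack of (4) is $\sum_{i\in S'}\big(d_i-x_{0i}-x_{in}-x((\{i\}:S'))\big)$, where $S'=S\setminus\{0,n\}$. It is nonnegative because $|S'|\le7$.
* In (5), the reverse of each return is a jump with the same value. Moreover, for each internal node $i$ at least one of $(0,i)$ and $(i,n)$ is a jump. These terminal arcs contribute at least $1$.
* In (6), the left-hand side is at most $16\zeta$ and the right-hand side is at least $63\zeta$.
* In (7), consider an odd partition. If $|R|\ge2$, then $\Phi(x)\ge1$ because $d_i\le\frac12$. If $R=\{i\}$, then $0$ and $n$ lie on different sides, so $B$ contains $(0,j)$ or $(j,n)$ for each internal $j\ne i$. Hence $\Phi(x)\ge(1-x_{0i})+(1-d_i)\ge1$.

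The remaining odd partitions have $R=\emptyset$, with $0$ and $n$ on the same side. For them $\Phi(x)=x(B)$, and $B$ is the set of uncut arcs.

The minimum of $y(B)$ over these partitions is the least uncut weight of $H$. For one inequality, keep the copies of each node together. For the other, put $z$ on the side of $0$ and $n$, and put each other node of $H$ on the side of an independently chosen random copy. The expected uncut weight is then $y(B)$.

Since $|x(B)-y(B)|\le9\theta<\frac1{2m}$, the point $x$ lies in $Q_r$ if and only if the instance is a no-instance. The last assertion follows from (F3). ∎

## 5 Relaxations of related polytopes

### 5.1 The undirected path polytope

The undirected $[0,n]$-$p$-path polytope is the image of $P^p$ under $y_{ij}=x_{ij}+x_{ji}$, where missing arcs count as zero. The max-cut inequalities that [20] transfers to this polytope all have $R=\emptyset$, so the obstruction of Section 4.1 does not arise.

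**Corollary 5.1.** *The undirected $[0,n]$-$p$-path polytope has a relaxation with a formulation of polynomial size that satisfies*

*(i) $0\le2y_e\le y(\delta(i))\le2$ for $i\in V^\circ$ and $e\in\delta(i)$;*

*(ii) $y(\delta(S))\ge y(\delta(l))$ for $0,n\in S$ and $l\notin S$;*

*(iii) $y(\delta(S))\ge2$ for $0,n\in S$ and $|S|\le p$;*

*(iv) $y(\delta(S))\le p-1$ whenever $p+|S\cap\{0,n\}|$ is odd.*

*Proof.* Take the image of the polytope between $P^p$ and $Q_0$ given by Theorem 3.7. On $L$ we have $y(\delta(i))=2d_i$ and $y(\delta(S))=2x((S:V\setminus S))-\varepsilon$. So (i) follows from (1) and (9), and (ii)–(iv) follow from (3), (4) and (7). ∎

### 5.2 The directed $p$-cycle polytope

Let $P_C^p(D_n)$ be the $p$-cycle polytope of the complete digraph on $n$ nodes. The generalized max-cut inequalities of Hartmann and Özlük [14] are

$$x((S:T))+\sum_{i\in R}x(\delta^+(i))\le\Big\lfloor\frac{p+|R|}2\Big\rfloor, \tag{13}$$

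one for each partition $\langle R,S,T\rangle$ of the nodes.

**Corollary 5.2.** *One can optimize in polynomial time over a polytope that contains $P^p_C(D_n)$ and satisfies all inequalities (13). The least size of a formulation of a polytope with these two properties is $(2^pn)^{\Theta(1)}$ for $p\le n/2$ and $\binom np^{\Theta(1)}$ for $p\ge n/2$.*

*Proof.* Splitting a node $z$ into $0$ and $n$ identifies the $p$-cycles through $z$ with the $p$-paths. On the hyperplane $x(\delta^+(z))=1$, inequality (13) becomes an inequality (7). If $z\in S\cup T$, both terminals lie on the side of $z$. If $z\in R$, the new partition is $\langle R\setminus\{z\},S\cup\{n\},T\cup\{0\}\rangle$.

For the algorithm and the upper bounds, take the convex hull, over all $z$, of the corresponding copies of the polytopes in Theorems 3.5 and 3.7. For the lower bound, intersect the given polytope with one such hyperplane. Every partition used in the proof of Theorem 4.2 has $0\in T$, and therefore arises from (13). So that proof applies unchanged. ∎
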